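# Weakly Supervised Consistency with Four Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision can force the latent codes of a generative model to track the true factors of variation in the data. Shu et al. (2020) made this precise by showing that distribution matching under restricted labeling, match pairing, or rank pairing guarantees *consistency*. Their proof, however, passes through the topology of the latent support and treats discrete and continuous factors separately. We give a short proof of the full theorem that needs neither step. For rank pairing, the only difficult case, we observe that two independent violations of consistency at the same threshold would each have to be ranked above the other. The proof uses no auxiliary lemma and no density, continuity, or connectedness assumption.

## 1 Introduction

An image of an object is often modeled as a function of a few interpretable factors, such as size, shape, and color. A basic requirement on a learned generative model is that fixing the code for one factor fixes that factor. For example, once the size code is chosen, resampling the other codes should leave the size of the object unchanged. This property is called consistency.

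Matching the distribution of the observations alone does not identify the factors (Locatello et al., 2019), which has motivated the study of weak supervision (Shu et al., 2020; Locatello et al., 2020). The main theorem of Shu et al. (2020) states that three forms of weak supervision each guarantee consistency. Its proof is immediate for match pairing. For the other two forms, it borrows a pointwise characterization from the proof of a different result, and for rank pairing it then builds events of positive probability from open balls and half-balls.

In this paper, we show that this machinery is unnecessary. Our contributions are as follows.

1. We prove the theorem by a four-sample argument that uses only independence and the countability of the rationals. The complete proof is Appendix B.2.
2. We thereby remove three of the four standing assumptions of Shu et al. (2020) from the theorem, keeping only recoverability of the factors.
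3. We show that the argument adapts to approximate distribution matching and to ranking several factors at once. The main proof does not depend on these extensions.

## 2 From Weak Supervision to Distribution Matching

We work in the framework of Shu et al. (2020). A model is a triple $(p,g,e)$ consisting of a prior $p$ on a factor space $\mathcal S\subseteq\mathbb R^n$, a generator $g:\mathcal S\to\mathcal X\subseteq\mathbb R^m$, and an encoder $e:\mathcal X\to\mathcal S$. The class $\mathcal H$ consists of the models whose encoder inverts their generator almost surely (see Appendix B.1). The data come from an oracle $(p^*,g^*,e^*)\in\mathcal H$ with factors $S\sim p^*$. The learner selects $(p,g,e)\in\mathcal H$ with latent codes $Z\sim p$.

Fix an index set $I\subseteq\{1,\dots,n\}$. A *matched pair* $(Z,\tilde Z)\sim p_I$ is sampled by

$$Z_I=\tilde Z_I\sim p(z_I),\qquad Z_{\setminus I},\,\tilde Z_{\setminus I}\overset{\text{iid}}{\sim}p(z_{\setminus I}\mid Z_I).$$

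Each member of the pair has law $p$, and swapping the two members preserves their joint law. We define $(S,\tilde S)\sim p_I^*$ in the same way. Throughout, a tilde marks the second member of a matched pair and a prime marks an independent copy.

Each form of supervision gives the learner an augmented distribution to match.

**Restricted Labeling** reveals an observation and some of its factors: $(x,y)=(g^*(S),S_I)$.

**Match Pairing** reveals the two observations from a matched pair: $(x,\tilde x)=(g^*(S),g^*(\tilde S))$.

**Rank Pairing** reveals two independent observations and a comparison: $(x,x',y)=(g^*(S),g^*(S'),\mathbf 1\{S_I\le S'_I\})$.

As in Shu et al. (2020, Section 6.1), $I$ is arbitrary for the first two forms and is a single index for rank pairing.

## 3 Defining Consistency

Shu et al. (2020) define consistency by measuring the output of one model with the encoder of the other.

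**Generator Consistency.** The property $C(I;p,g,e^*)$ holds if

$$\mathbb E_{p_I}\,\|e_I^*\circ g(Z)-e_I^*\circ g(\tilde Z)\|^2=0.$$

Equivalently, $e_I^*\circ g(Z)=e_I^*\circ g(\tilde Z)$ almost surely. Intuitively, two codes that agree on $I$ generate observations whose true factors agree on $I$.

**Encoder Consistency.** The property $C(I;p^*,g^*,e)$ holds if

$$\mathbb E_{p_I^*}\,\|e_I\circ g^*(S)-e_I\circ g^*(\tilde S)\|^2=0.$$

This is generator consistency with the two models interchanged.

## 4 Analysis of the Three Supervision Methods

### 4.1 The Consistency Guarantee

The following is Theorem 1 of Shu et al. (2020), stated for our larger class $\mathcal H$.

**Theorem 1.** *Let $(p^*,g^*,e^*)$ and $(p,g,e)$ belong to $\mathcal H$, and suppose that one of the following holds:*

1. $(g^*(S),S_I)\overset d=(g(Z),Z_I)$ (**Restricted Labeling**);
2. $(g^*(S),g^*(\tilde S))\overset d=(g(Z),g(\tilde Z))$ (**Match Pairing**);
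3. $(g^*(S),g^*(S'),\mathbf 1\{S_I\le S_I'\})\overset d=(g(Z),g(Z'),\mathbf 1\{Z_I\le Z_I'\})$ (**Rank Pairing**).

*Then both $C(I;p,g,e^*)$ and $C(I;p^*,g^*,e)$ hold.*

The difficulty in rank pairing is that the hypothesis concerns independent samples, while the conclusion concerns samples tied in the code $Z_I$. If $Z_I$ is continuous, independent samples almost never tie, so the hypothesis cannot be applied within a matched pair.

Our key step is to apply it *across two* matched pairs. Suppose that each pair generates one object smaller than a threshold $q$ and one larger. The large object of either pair outranks the small object of the other, and these two objects are independent samples. Each pair therefore has a strictly larger size code than the other, which is impossible. An event that cannot occur in both of two independent trials has probability zero. Appendix B.2 gives the formal proof.

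### 4.2 Extensions

The argument also gives a bound when the distributions match only approximately.

**Proposition 1.** *Let $|I|=1$. Suppose that the two distributions in case 3 differ by at most $\varepsilon$ on every event. Then, for every $q\in\mathbb R$,*

$$\Pr\big[e_I^*\circ g(\tilde Z)<q<e_I^*\circ g(Z)\big]\le\sqrt{2\varepsilon}.$$

Shu et al. (2020) rank one factor at a time, but the formula in case 3 can also be read coordinatewise for larger $I$. Under their density assumption, the theorem remains true on this reading.

**Proposition 2.** *If both priors satisfy Assumption 2 of Appendix B.1, then case 3 of Theorem 1 is valid for every $I$, with $\le$ the coordinatewise order.*

## 5 Conclusion

We proved the consistency guarantee of Shu et al. (2020) from recoverability alone, by comparing two independent matched pairs. The guarantee thus covers arbitrary priors and discontinuous generators. Two directions remain. First, we have not addressed their calculus of disentanglement, some rules of which fail without a connectedness assumption. Second, it would be useful to have a version of Proposition 1 for the weaker discrepancies that are controlled in adversarial training.

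## Appendix

Appendix A compares our argument with earlier work and credits the ideas it uses.

Appendix B states the assumptions and gives all proofs.

## A Connections to Existing Proofs

The only earlier proof of Theorem 1 that we know is that of Shu et al. (2020, Appendix I.5). The later identifiability theorem of Locatello et al. (2020) concerns pairs that share factors, under smoothness and independence assumptions, and does not cover ranking. We keep three things from the original proof: applying the oracle encoder to both augmented distributions, the resulting treatment of match pairing, and the symmetry between the two models. We note three points of comparison.

**The topological steps are removed.** The original proof uses an equivalence between almost-sure identities and pointwise identities on the interior of the support, taken from its proof of the restrictiveness union rule. That equivalence rests on an open-ball argument, on continuity, and on the boundary of the support having probability zero. (The last property does not follow from having a density, as the uniform law on a Cantor set of positive measure shows.) Rank pairing then requires two more constructions, with balls for a discrete code and half-balls for a continuous one. We replace all of this with display (4) below.

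**Quantile functions are not needed.** Identity (3) below implies that the code and the measured factor are comonotone, which suggests using the classical quantile representation (Dhaene et al., 2002). Comonotonicity alone does not give consistency, since a constant code is comonotone with every factor. A proof along those lines needs the properties of generalized inverses and must account for atoms. Our argument needs neither, because the strict inequalities in (4) already handle ties.

**Thresholds and matched pairs are established tools.** Separating two values by a rational is the classical way to show that a monotone function has countably many jumps. The same fact about monotone sets is used in one-dimensional optimal transport (Santambrogio, 2015, Chapter 2), and our argument is a probabilistic version of it. Threshold events and conditionally independent copies also underlie measures of functional dependence (Dette et al., 2013; Chatterjee, 2021; Ansari & Fuchs, 2025). In that setting, Rockel (2026) bounds ranking errors by threshold crossings under a stochastic monotonicity assumption, which is the opposite direction to Proposition 1. Our proofs invoke none of these results.

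## B Proofs

### B.1 Assumptions on $\mathcal H$

All spaces, priors, and maps are Borel. Membership in $\mathcal H$ requires only the following, which is Assumption 4 of Shu et al. (2020).

**Assumption 1.** For $Z\sim p$, we have $e(g(Z))=Z$ almost surely.

The next condition is their Assumption 1. We use it only in Proposition 2.

**Assumption 2.** The coordinates of $Z\sim p$ split into a discrete block $Z_D$ and a block $Z_C$ that has a Lebesgue density conditionally on each value of $Z_D$ of positive probability.

### B.2 Weak Supervision Guarantee

*Proof of Theorem 1.* The hypotheses are symmetric in the two models, so it suffices to prove generator consistency. Let $f=e_I^*\circ g$, and let $(Z,\tilde Z)$ and $(Z',\tilde Z')$ be independent draws from $p_I$. We must show that $f(Z)=f(\tilde Z)$ almost surely.

By Assumption 1, the oracle's data almost surely satisfy $e_I^*(x)=y$ in case 1, $e_I^*(x)=e_I^*(\tilde x)$ in case 2, and $\mathbf 1\{e_I^*(x)\le e_I^*(x')\}=y$ in case 3. The model's data have the same law, so they satisfy the same identity. In the respective cases, almost surely,

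$$f(Z)=Z_I, \tag{1}$$

$$f(Z)=f(\tilde Z), \tag{2}$$

$$\mathbf 1\{f(Z)\le f(Z')\}=\mathbf 1\{Z_I\le Z_I'\}. \tag{3}$$

**Case 1.** Since $\tilde Z$ also has law $p$, (1) gives $f(Z)=Z_I=\tilde Z_I=f(\tilde Z)$ almost surely.

**Case 2.** Identity (2) is the claim.

**Case 3.** For $q\in\mathbb R$, consider the independent and equally likely events

$$A_q=\{f(\tilde Z)<q<f(Z)\},\qquad A_q'=\{f(\tilde Z')<q<f(Z')\}.$$

If both occur, then $f(Z)>f(\tilde Z')$ and $f(Z')>f(\tilde Z)$. The pairs $(Z,\tilde Z')$ and $(Z',\tilde Z)$ each have law $p\otimes p$, so (3) applies to both. Hence, almost surely on $A_q\cap A_q'$,

$$Z_I>\tilde Z_I'=Z_I'>\tilde Z_I=Z_I. \tag{4}$$

This is impossible, so $\Pr[A_q]^2=\Pr[A_q\cap A_q']=0$. Taking the union over rational $q$ gives $\Pr[f(\tilde Z)<f(Z)]=0$. Swapping $Z$ and $\tilde Z$ gives $\Pr[f(Z)<f(\tilde Z)]=0$. $\square$

### B.3 Approximate Distribution Matching

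*Proof of Proposition 1.* We keep the notation of Appendix B.2. The oracle's data violate the rank identity with probability zero, so (3) now fails with probability at most $\varepsilon$. Since (4) is impossible, on $A_q\cap A_q'$ the identity fails for $(Z,\tilde Z')$ or for $(Z',\tilde Z)$. Thus $\Pr[A_q]^2\le2\varepsilon$. $\square$

### B.4 Ranking Several Factors

*Proof of Proposition 2.* The reduction to generator consistency and the derivation of (3) are unchanged. Fix $j\in I$ and $q\in\mathbb Q$, and let $A=\{f_j(\tilde Z)<q<f_j(Z)\}$. As before, it suffices to show that $\Pr[A]=0$. On $A\cap A'$ the relation $f(Z)\le f(\tilde Z')$ fails in coordinate $j$, so (3) gives

$$\Pr[A\cap A'\cap\{Z_I\le Z_I'\}]=0. \tag{5}$$

Suppose that $\Pr[A]>0$, and choose $d$ such that $B=A\cap\{Z_D=d\}$ has positive probability. If all coordinates are discrete, then $Z=Z'$ on $B\cap B'$, contradicting (5). Otherwise, by Assumption 2, the nonzero measure $\Pr[B\cap\{Z_C\in\cdot\,\}]$ has a density $h$. The function $k=\min(h,1)$ is a nonzero element of $L^2$, and independence gives

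$$\Pr[B\cap B'\cap\{Z\le Z'\}]=\int_{t\ge0}\!\int h(u)h(u+t)\,du\,dt\ \ge\int_{t\ge0}\!\int k(u)k(u+t)\,du\,dt.$$

We finish as in the standard proof of Steinhaus's difference-set theorem. Translation is continuous in $L^2$, so the last inner integral tends to $\|k\|_2^2>0$ as $t\to0$. The right-hand side is therefore positive, contradicting (5). $\square$
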